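# Sparse envelopes without eigenvalue gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Deng and Mai showed that an envelope of known dimension can be estimated in ultra-high dimensions if it lies in the span of a few leading eigenvectors, all of them sparse and with separated eigenvalues. We assume only that the envelope itself is sparse. Our estimator solves a convex program and also selects the dimension. Its error is governed by the envelope margin $\delta$, which is positive for every envelope. A model-free oracle inequality with absolute constants extends the earlier bound to arbitrary spectra. In linear regression, the squared error for an $s$-sparse envelope of bounded dimension is of order $s\log(ep/s)/(n\delta^2)$. This rate is minimax optimal, including as $\delta\to0$. We also obtain optimal rates under weak sparsity, bounds for diverging envelope dimension, and the order of the smallest margin at which the dimension can be selected.

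## 1 Introduction

Envelope methods gain efficiency by discarding variation that is unrelated to the parameter of interest. They were introduced for response reduction by Cook, Li and Chiaromonte (2010), connected to partial least squares by Cook, Helland and Su (2013), and extended to general estimation problems by Cook and Zhang (2015). Zhang, Deng and Mai (2022), henceforth ZDM, gave a model-free theory for $p\gg n$. Their Non-Iterative Envelope Component Estimation (NIECE) computes sparse principal components and keeps those with the largest envelope scores.

We study three questions that this theory leaves open:

1. Can a sparse envelope be estimated when eigenvalues coincide, or when the leading principal components are dense?
2. What is the optimal rate, including its dependence on the signal strength, and is it attainable in polynomial time?
3. When can the envelope dimension be selected? ZDM raise this question in their Section 4.

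### 1.1 Envelopes: definition and margin

Let $M\in\mathbb R^{p\times p}$ be symmetric and let $0\ne B\in\mathbb R^{p\times q}$. The envelope $\mathcal E=\mathcal E_M(B)$ is the smallest $M$-invariant subspace containing $\operatorname{span}(B)$. Write $u$ for its dimension, $\Gamma\in\mathbb R^{p\times u}$ for an orthonormal basis, and $P=\Gamma\Gamma^T$. ZDM work with a positive semi-definite matrix $U$ having the same span as $B$, such as $BB^T$.

**Definition 1.** The *envelope margin* is
$$
\delta=\delta(M,B)=\min_{\mu\in\mathbb R}\ \min_{x\in\mathcal E,\ \|x\|=1}\big\{\|(M-\mu I)x\|^2+\|B^Tx\|^2\big\}^{1/2}. \tag{1}
$$

The margin is small when some direction in $\mathcal E$ is nearly an eigenvector and nearly orthogonal to $B$, so that it could almost be dropped. It does not involve the behavior of $M$ on $\mathcal E^\perp$. In control theory, (1) is the quantitative form of the test of Hautus (1969), and it equals the distance of $(\Gamma^TM\Gamma,\Gamma^TB)$ to uncontrollability (Eising, 1984).

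**Lemma 1.** *We always have $0<\delta\le\|B\|_{op}$. If the $u$ eigenvalues of $M$ on $\mathcal E$ differ pairwise by at least $\Delta>0$, and $\|B^Tv\|\ge b$ for every unit eigenvector $v\in\mathcal E$, then $\delta\ge b\Delta/(\Delta+4\|B\|_{op})$.*

### 1.2 A brief overview of high-dimensional envelope estimation

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, with orthonormal eigenvectors $v_k$. For a fixed $d$, ZDM assume
$$
\mathcal E\subseteq\operatorname{span}(v_1,\dots,v_d),\qquad \Delta=\min_{k\le d}(\mu_k-\mu_{k+1})>0,\qquad \max_{k\le d}\|v_k\|_1\le\tau. \tag{2}
$$
Put $\Delta_U=\min\{v_k^TUv_k:v_k\in\mathcal E\}$ and $\nu=\|U\|_{op}$. Their main result, Theorem 4, supposes that $u$ is known and that
$$
\|\widehat M-M\|_{\max}\le\epsilon,\qquad\|\widehat U-U\|_{\max}\le\epsilon. \tag{3}
$$
It states that sparse NIECE satisfies
$$
\|\widehat P-P\|_F^2\le C\epsilon\tau^2\quad\text{if}\quad\Delta_U>\sqrt{8c_0\nu^2\tau^2\epsilon}+(2c_0\nu+1)\tau^2\epsilon, \tag{4}
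$$
where $C$ and $c_0$ depend on $d$ and the spectrum. Their Theorems 5–7 display the norm without the square. They are deduced from (4), so we read them with the square.

The likelihood methods of Su et al. (2016) and Zhu and Su (2020) require $p$ to grow more slowly than $n$. Jacobson and Kwon (2025) improve the prediction risk of NIECE by shrinkage. For partial least squares, Castelli, Marteau and Gannaz (2023) analyze one sparse component. Castelli (2026) bounds the error of non-sparse Krylov projections through the condition number of a Krylov Gram matrix.

One could also insert rate-optimal sparse principal components (Vu and Lei, 2013; Cai, Ma and Wu, 2013) into NIECE. This retains (2). Moreover, polynomial-time methods for general covariances need $n$ of order $s^2$, up to logarithms (Vu et al., 2013; Wang, Lu and Liu, 2014; Kumar et al., 2026). This is essentially unavoidable under a planted clique hypothesis (Wang, Berthet and Samworth, 2016).

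The table compares the guarantees in linear regression for fixed $d$ and $q$. Signal strengths are constant except in the last row.

| | ZDM | This paper |
|---|---|---|
| Spectral assumption | (2) | none |
| Envelope dimension | known | estimated |
| Squared error, $s$-sparse with $\tau^2\asymp s$ | $s\sqrt{\log p/n}$ | $s\log(ep/s)/n$ |
| Squared error, $\ell_1$-sparse | $\tau^2\sqrt{\log p/n}$ | $\tau\sqrt{\log p/n}$ |
| Smallest admissible $\Delta_U$ under (2) | $\tau(\log p/n)^{1/4}$ | $\tau^2\log p/n$ |

### 1.3 Envelopes and commutators

The projection $P$ is the smallest one with $MP=PM$ and $PB=B$. We relax these identities to a ridge problem, whose solution and residuals all lie in the envelope. All of them are therefore sparse, and we penalize all of them. In the resulting equations $\widehat M$ enters through a skew-symmetric operator, so its action on the estimation error cancels. No restricted eigenvalue condition is needed.

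Several ingredients come from elsewhere. Zhang, Yang, Jin and Zhou (2016) penalize both primal and dual variables to recover sparse solutions of a perturbed saddle point problem. Juditsky et al. (2020) use monotone variational inequalities for estimation. Our proof of Lemma 2 passes from a Hautus inequality to the time domain, as in Burq and Zworski (2004) and Miller (2005), and uses the exponential weights of Agmon (1982).

### 1.4 Notation and organization

Write $[A,A']=AA'-A'A$ and $\langle A,A'\rangle=\operatorname{tr}(A^TA')$. The Euclidean norm is $\|\cdot\|$, and $A_{j\cdot}$ is row $j$ of $A$. Set $\|A\|_{2,1}=\sum_j\|A_{j\cdot}\|$ and $\|A\|_{2,\infty}=\max_j\|A_{j\cdot}\|$.

Let $Q=I-P$ and $g_j=\|\Gamma_{j\cdot}\|=\|P_{j\cdot}\|$. The envelope is *$s$-sparse* if at most $s$ of the $g_j$ are nonzero. It is *$(a,R)$-sparse*, for $0<a\le1$, if $\sum_jg_j^a\le R$. Unless stated otherwise, $C,c$ are positive absolute constants and $C_d,c_d$ depend only on $d$.

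Section 2 defines the estimator, Section 3 gives the theory, and Section 4 discusses tuning and limitations. All proofs are in the Supplementary Materials.

## 2 Sparse Commutator Envelope Estimation

### 2.1 Population algorithm

For $h>0$, let
$$
H_*=\operatorname*{argmin}_{H\in\mathbb R^{p\times p}}\ h^2\|H\|_F^2+\|[M,H]\|_F^2+\|(I-H)B\|_F^2. \tag{5}
$$
Define the scaled residuals $K_*=[M,H_*]/h$ and $W_*=(I-H_*)B/h$. Give triples $Z=(H,K,W)$ the norm $\|Z\|^2=\|H\|_F^2+\|K\|_F^2+\|W\|_F^2$. The normal equations show that $Z_*=(H_*,K_*,W_*)$ solves
$$
hZ_*+\mathcal SZ_*=(0,0,B),\qquad \mathcal SZ=\big([M,K]-WB^T,\ -[M,H],\ HB\big). \tag{6}
$$
Since $M$ is symmetric, $\langle Z,\mathcal SZ\rangle=0$ for every $Z$.

**Lemma 2.** *Let $0<h\le\delta/4$. Then:*

(a) *$H_*=PH_*P$, $K_*=PK_*P$, $W_*=PW_*$, and $\|Z_*\|^2\le u$;*

(b) *$\|H_*-P\|_{op}\le3h^2/\delta^2<1/4$;*

(c) *$\max(\|K_*\|_{op},\|W_*\|_{op})\le3\|B\|_{op}/\delta$.*

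Thus $\mathcal E$ is exactly the span of the eigenvectors of $(H_*+H_*^T)/2$ with eigenvalues above $1/2$. The constant in (b) does not depend on $u$.

### 2.2 Sample algorithm

Let $\mathcal TZ=(H,H^T,K,K^T,W)\in\mathbb R^{p\times(4p+q)}$. Its $j$th row collects the entries attached to variable $j$. We use the group penalty $\mathcal R(Z)=\|\mathcal TZ\|_{2,1}$. The adjoint of $\mathcal T$ acts on $G=(G_1,\dots,G_5)$ by $\mathcal T^*G=(G_1+G_2^T,\,G_3+G_4^T,\,G_5)$.

Sparse Commutator Envelope Estimation (SCEE) proceeds as follows.

1. Input a symmetric $\widehat M$, a matrix $\widehat B$, and $h,\lambda>0$. Form $\widehat{\mathcal S}$ from $(\widehat M,\widehat B)$ as in (6).
2. Find $\widehat Z=(\widehat H,\widehat K,\widehat W)$ and $G$ such that
$$
h\widehat Z+\widehat{\mathcal S}\widehat Z+\lambda\mathcal T^*G=(0,0,\widehat B),\qquad\|G\|_{2,\infty}\le1,\qquad\langle G,\mathcal T\widehat Z\rangle=\mathcal R(\widehat Z). \tag{7}
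$$
3. Output the projection $\widehat P$ onto the eigenvectors of $(\widehat H+\widehat H^T)/2$ with eigenvalues above $1/2$, and $\widehat u=\operatorname{rank}\widehat P$.

**Lemma 3.** *System (7) has a solution, and $\widehat Z$ is unique. Let $\Phi(Z)=h\|Z\|^2-\langle\widehat B,W\rangle+\lambda\mathcal R(Z)$. Then $\Phi(\widehat Z)=0$, and every $(Z,G)$ satisfying the first two conditions of (7) has $h\|Z-\widehat Z\|^2\le\Phi(Z)$.*

Step 2 therefore amounts to minimizing $\Phi$ under those two conditions. This is a second-order cone program, solvable to any prescribed accuracy in polynomial time.

## 3 SCEE for high-dimensional data analysis

### 3.1 A general theory without eigenvalue gaps

Let $E=\widehat M-M$ and $D=\widehat B-B$. The data enter the error bound only through
$$
N=\big(-EK_*,\ \ EK_*^T+DW_*^T,\ \ EH_*,\ \ -EH_*^T,\ \ (I-H_*)D\big),\qquad\rho^2=\sum_{j=1}^p\big(\|N_{j\cdot}\|-\lambda/2\big)_+^2 .
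$$
The matrix $N$ plays the role of the score at the true parameter. By Lemma 2(a), it depends on $E$ only through $EP$.

**Theorem 1.** *For any $M,B,\widehat M,\widehat B$ as above, any $\lambda>0$ and any $0<h\le\delta/4$,*
$$
\|\widehat P-P\|_F^2\le256\,\Psi,\qquad\Psi=\frac1{h^2}\Big\{\rho^2+\sum_{j=1}^p\min\big(\lambda^2,\ \sqrt u\,\lambda h\,g_j\big)\Big\}.
$$
*If $256\Psi<1$, then $\widehat u=u$.*

For example, if $\mathcal E$ is $s$-sparse and $\lambda\ge2\|N\|_{2,\infty}$, then $\|\widehat P-P\|_F\le16\lambda\sqrt s/h$.

When (2) does hold, the same estimator benefits from the gap even if the margin is small. Define
$$
\omega=\sup\{|x^TEy|:\ \|x\|,\|y\|\le1,\ \ \|x\|_1,\|y\|_1\le\tau\}.
$$

**Theorem 2.** *Assume (2), $0<h\le\delta/4$ and $\rho\le\lambda\tau\le c_dh$. Then $\widehat u=u$ and $\|\widehat P-P\|_F^2\le C_d(\lambda\tau+\omega)/\Delta$.*

Now suppose that only the entrywise bounds (3) are available. In the spirit of Vu et al. (2013), let $\widehat F$ maximize $\langle\widehat U,F\rangle$ over the convex set
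$$
0\preceq F\preceq I,\qquad\|F\|_{2,1}\le d\tau,\qquad\textstyle\sum_{j,k}|F_{jk}|\le d^2\tau^2 .
$$
Run SCEE with $\widehat B=\widehat U\widehat F$ and $\lambda=4d^2\epsilon\tau$.

**Corollary 1.** *Assume (3), $u\le d$, and that $\mathcal E=\mathcal E_M(U)$ has an orthonormal basis with $\ell_1$ norms at most $\tau$. If*
$$
C_d\big(\sqrt{\nu\epsilon\tau^2}+\epsilon\tau^2\big)\le h\le\delta(M,U)/8,
$$
*then $\widehat u=u$ and $\|\widehat P-P\|_F^2\le C_d\epsilon\tau^2/h$. If (2) also holds, then $\|\widehat P-P\|_F^2\le C_d\epsilon\tau^2/\Delta$.*

Under (2), Lemma 1 gives $\delta(M,U)\ge\Delta_U\Delta/(\Delta+4\nu)$. For $\nu$ and $\Delta$ of constant order, the second conclusion is therefore (4), under the same signal condition up to constants and without knowledge of $u$. The first conclusion needs no assumption on the spectrum or on eigenvectors outside $\mathcal E$.

### 3.2 Envelope in the multivariate linear model

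Observe $n$ independent copies of a centered vector $\zeta=(X^T,Y^T)^T\in\mathbb R^{p+q}$ with
$$
\Pr(|w^T\zeta|\ge t)\le2\exp(-t^2/\sigma^2)\qquad\text{for all unit }w\text{ and }t>0. \tag{8}
$$
For the predictor envelope, take $M=\Sigma_X$ and $B=\Sigma_{XY}$, estimated by sample second moments. The response envelope follows by exchanging $X$ and $Y$.

Choose $d\ge u$, $L\ge1$ and $\kappa\ge\|B\|_{op}/\delta$, where $\kappa=\infty$ is allowed. Assume $d+q+L\le n$. For a sufficiently large absolute constant $C_0$, set
$$
\ell=\min\{(d+q)L,\ \kappa^2(d+q+L)\},\qquad\lambda=C_0\sigma^2\sqrt{\ell/n}. \tag{9}
$$

**Theorem 3.** *Assume (8), and fix $0<h\le\delta/4$.*

(a) *If $\mathcal E$ is $s$-sparse and $L=\log(ep/s)$, then*
$$
\mathbb E\|\widehat P-P\|_F^2\le C\sigma^4\frac{s\ell}{nh^2}.
$$

(b) *If $\mathcal E$ is $(a,R)$-sparse and $L=\log(ep)\le nh^2/\sigma^4$, then*
$$
\mathbb E\|\widehat P-P\|_F^2\le C(d+q)R\Big\{\frac{\sigma^4\log(ep)}{nh^2}\Big\}^{1-a/2}.
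$$

(c) *If $\mathcal E$ is $s$-sparse and $L=\log(ep)$, then $\|\widehat P-P\|_F\le16\lambda\sqrt s/h$ with probability at least $1-1/p$. In particular, if $\delta\ge68\lambda\sqrt s$, the choice $h=17\lambda\sqrt s$ gives $\widehat u=u$ with this probability.*

Under the assumptions of ZDM, both the rate and the signal condition improve.

**Corollary 2.** *Assume (2) and (8), with $U=BB^T$. Take $L=\log(ep)$, $\kappa=\infty$ and $h=\lambda\tau/c_d$, with $c_d$ from Theorem 2. There is a constant $C'$ depending only on $d,q,\sigma,\Delta$ such that, if $\Delta_U\ge C'\tau^2\log(ep)/n$, then with probability at least $1-2/p$,*
$$
\widehat u=u\qquad\text{and}\qquad\|\widehat P-P\|_F^2\le C'\tau\sqrt{\log(ep)/n}.
$$

### 3.3 Minimax lower bounds

Let $\Theta_u$ be the class of centered Gaussian laws of $\zeta$ with covariance at most $4I$, envelope dimension $u$ and margin at least $\delta_0$. Let $\Theta_u(s)$ and $\Theta_u(a,R)$ be its $s$-sparse and $(a,R)$-sparse subclasses. Write $\mathfrak M(\Theta)=\inf_{\widetilde P}\sup_\Theta\mathbb E\|\widetilde P-P\|_F^2$, with the infimum over all estimators.

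**Theorem 4.** *Let $2u\le s\le p/4$ and $p\ge36$. In (a)–(c), let $\delta_0\le u^{-3/2}/16$.*

(a) *$\mathfrak M(\Theta_u(s))\ge c\min\{1,\ s\log(ep/s)/(n\delta_0^2)\}$.*

(b) *Let $\theta^2=\log(ep)/(n\delta_0^2)\le1$, $R\ge2u$ and $R\theta^{-a}\le\sqrt p$. Then $\mathfrak M(\Theta_u(a,R))\ge c\min\{1,R\theta^{2-a}\}$.*

(c) *If $u\ge2$ and $n\delta_0^2\le c\,s\log(1+p/s^2)$, then every estimator of the dimension errs with probability at least $1/3$ under some law in $\Theta_{u-1}(s)\cup\Theta_u(s)$.*

(d) *If $q\ge u$ and $\delta_0\le1$, then*
$$
\mathfrak M(\Theta_u(s))\ge c\min\Big\{1,\ \frac{s\{u+\log(ep/s)\}}{n\delta_0^2}\Big\}.
$$
*This holds even on the subclass where $\|B\|_{op}=\delta=\delta_0$.*

Take $h=\delta_0/4$ and $d\asymp u$ in Theorem 3, and consider the range where the rates are at most one. The two theorems then give the following.

- For bounded $u$ and $q$, SCEE is minimax optimal in $n$, $p$, the sparsity and the margin.
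- For bounded $u\ge2$ and $q$, and $s\le p^{\alpha}$ with fixed $\alpha<1/2$, the threshold for dimension selection is $n\delta^2\asymp s\log p$.
- For diverging $u$ with $u\le q\lesssim u$ and bounded $\kappa$, SCEE attains the minimax rate $s\{u+\log(ep/s)\}/(n\delta^2)$. Without a bound on $\kappa$, it is optimal within a factor $\min\{u,\log(ep/s)\}$.

The laws used to prove (b) with $a=1$ satisfy (2) with $d=u$ and $\tau=R$, and their $\Delta$ and $\Delta_U$ depend only on $u$ and $\delta_0$. Hence the rate in Corollary 2 is also optimal.

### 3.4 Envelope in generalized linear and Cox models

Here $M=\Sigma_X$, and $B=\beta\in\mathbb R^p$ is the regression coefficient. Let $\widehat B=\widehat\beta$ be any estimator, possibly computed from the same data.

**Corollary 3.** *Suppose that $X$ is centered and satisfies (8), and that $\mathcal E$ is $s$-sparse. Use (9) with $q=1$, $\kappa=\infty$ and $L=\log(ep)$, and fix $0<h\le\delta/4$. With probability at least $1-1/p$,*
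$$
\|\widehat P-P\|_F^2\le\frac{Cd}{h^2}\Big\{\frac{\sigma^4s\log(ep)}n+\|\widehat\beta-\beta\|^2\Big\}.
$$

For logistic and Cox regression, ZDM start from lasso estimators with $\|\widehat\beta-\beta\|^2=O_P(s\log p/n)$. From the same input, and with $d,h,\sigma$ fixed, Corollary 3 replaces their rate $\tau^2\sqrt{s\log p/n}$ by $s\log p/n$.

## 4 Practical considerations

If $s$ is known, the method of Lepski (1990) removes the need to know $\delta$. Take $\lambda$ as in Theorem 3(c) with $\kappa=\infty$, and a finite grid $\mathcal H$ containing some $h_0\in[\delta/8,\delta/4]$. Put $r(h)=16\lambda\sqrt s/h$. Let $\widehat h$ be the largest $h\in\mathcal H$ such that $\|\widehat P_h-\widehat P_{h'}\|_F\le2r(h')$ for all smaller $h'\in\mathcal H$. With probability at least $1-|\mathcal H|/p$, the bound of Theorem 3(c) holds at every grid point up to $h_0$. On that event $\widehat h\ge h_0$, and so $\|\widehat P_{\widehat h}-P\|_F\le3r(h_0)$.

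Numerical error is harmless. By Lemmas 3 and S1, stopping at a feasible point with $\Phi(Z)\le ht^2$ adds at most $4t$ to the bound on $\|\widehat P-P\|_F$ in Theorem 1.

There are two limitations. SCEE has order $p(p+q)$ unknowns, so it is more expensive than NIECE, and we report no numerical comparison. Also, we do not know the optimal dependence on $u$ and $q$ when they are of different orders.

# Supplementary Materials

## S1 Proofs for Lemmas 1–3

### S1.1 Proof for Lemma 1

The minimum in (1) is attained, say at $(\mu,x)$. If $\delta=0$, then $x$ is an eigenvector orthogonal to $\operatorname{span}(B)$. Then $\mathcal E\cap x^\perp$ is a smaller invariant subspace containing $\operatorname{span}(B)$, a contradiction. Evaluating (1) at an eigenvector gives $\delta\le\|B\|_{op}$.

For the last claim, let $v\in\mathcal E$ be a unit eigenvector whose eigenvalue is nearest to $\mu$. Write $x=tv+x'$ with $x'\perp v$. Then $\delta\ge\Delta\|x'\|/2$ and $|t|\ge1-\|x'\|$. Since $b\le\|B\|_{op}$,
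$$
\delta\ge\|B^Tx\|\ge b-2\|B\|_{op}\|x'\|\ge b-4\|B\|_{op}\delta/\Delta.\qquad\square
$$

### S1.2 Proof for Lemma 2

(a) We have $[M,PHP]=P[M,H]P$ and $(I-PHP)B=P(I-H)B$. So replacing $H$ by $PHP$ increases no term of (5). Strict convexity gives $H_*=PH_*P$, and the claims for $K_*$ and $W_*$ follow. The minimum of (5) is $h^2\|Z_*\|^2$, and the value at $H=P$ is $h^2u$.

(b) Put $\Omega=\Gamma^TM\Gamma$, $V=\Gamma^TBB^T\Gamma$ and $J=I_u-\Gamma^TH_*^T\Gamma$. The transposed normal equation of (5) is
$$
[\Omega,[\Omega,J]]+VJ+h^2J=h^2I_u. \tag{S1}
$$
Let $V_t=e^{-it\Omega}Ve^{it\Omega}$. For $f\in H^1(\mathbb R;\mathbb C^u)$, define
$$
\mathcal Q(f)=\int\{\|f'(t)\|^2+f(t)^*V_tf(t)\}\,dt .
$$
With $\phi(t)=e^{it\Omega}f(t)$, the integrand equals $\|\phi'-i\Omega\phi\|^2+\phi^*V\phi$. Definition 1 says that $(\mu I-\Omega)^2+V\succeq\delta^2I$ for all real $\mu$. Plancherel's theorem therefore gives
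$$
\mathcal Q(f)\ge\delta^2\|f\|_{L^2}^2. \tag{S2}
$$

Fix a unit vector $x$ and set $y(t)=e^{-it\Omega}Je^{it\Omega}x$. This function and its derivatives are bounded, and (S1) gives
$$
-y''+V_ty+h^2y=h^2x .
$$
Let $\alpha=\delta/\sqrt2$, $\chi(t)=e^{-\alpha|t|}$ and $f=\chi y$. Take the real inner product of the last equation with $\chi^2y$ and integrate by parts. Since $(\chi')^2=\alpha^2\chi^2$ and $\int\chi^2=1/\alpha$,
$$
\mathcal Q(f)+(h^2-\alpha^2)\|f\|_{L^2}^2=h^2\operatorname{Re}\int\chi f^*x\,dt\le h^2\alpha^{-1/2}\|f\|_{L^2}.
$$
By (S2), the left side is at least $\mathcal Q(f)/2$ and the right side is at most $h^2\alpha^{-1/2}\mathcal Q(f)^{1/2}/\delta$. Hence $\mathcal Q(f)\le4\sqrt2\,h^4/\delta^3$. The one-dimensional Sobolev inequality now yields
$$
\|Jx\|^2=\|f(0)\|^2\le\|f\|_{L^2}\|f'\|_{L^2}\le\mathcal Q(f)/\delta\le9h^4/\delta^4 .
$$

(c) Let $\kappa_0=\|B\|_{op}/\delta\ge1$. By (b), $\|W_*\|_{op}\le\|J\|_{op}\|B\|_{op}/h\le\kappa_0$. By (S1) and (b), $\|[\Omega,[\Omega,J]]\|_{op}\le5h^2\kappa_0^2$. Taylor expansion of $e^{-it\Omega}Je^{it\Omega}$ gives, for $t>0$,
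$$
\|[\Omega,J]\|_{op}\le2\|J\|_{op}/t+5th^2\kappa_0^2/2 .
$$
The left side equals $h\|K_*\|_{op}$. Take $t=1/(2h\kappa_0)$. $\square$

### S1.3 Proof for Lemma 3

System (7) says that $(0,0,\widehat B)-h\widehat Z-\widehat{\mathcal S}\widehat Z\in\lambda\,\partial\mathcal R(\widehat Z)$. Its solutions are the fixed points of
$$
Z\mapsto\operatorname{prox}_{t\lambda\mathcal R}\big\{(1-th)Z-t\widehat{\mathcal S}Z+t(0,0,\widehat B)\big\}.
$$
Proximal maps are nonexpansive and $\widehat{\mathcal S}$ is skew-symmetric. So the Lipschitz constant of this map is at most $\{(1-th)^2+t^2\|\widehat{\mathcal S}\|^2\}^{1/2}$, which is below one for small $t>0$. This proves existence and uniqueness. Write $\widehat G$ for the corresponding $G$.

Let $(Z,G)$ be feasible. Pairing its equation with $Z$ gives $\Phi(Z)=\lambda\{\mathcal R(Z)-\langle G,\mathcal TZ\rangle\}$, so $\Phi(\widehat Z)=0$. Subtracting the two equations and pairing with $Z-\widehat Z$ gives
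$$
h\|Z-\widehat Z\|^2=\lambda\langle\widehat G-G,\mathcal T(Z-\widehat Z)\rangle\le\Phi(Z).
$$
The inequality uses $\langle\widehat G,\mathcal TZ\rangle\le\mathcal R(Z)$ and $\langle G,\mathcal T\widehat Z\rangle\le\langle\widehat G,\mathcal T\widehat Z\rangle$. $\square$

## S2 Proofs for Theorems 1 and 2 and Corollary 1

### S2.1 A technical lemma

For symmetric $A$, let $\Pi(A)$ be the spectral projection for the eigenvalues above $1/2$. We use a standard Davis–Kahan type bound.

**Lemma S1.** *Let $A$ and $A_0$ be symmetric. If every eigenvalue of $A_0$ is at distance at least $\gamma>0$ from $1/2$, then $\|\Pi(A)-\Pi(A_0)\|_F\le\|A-A_0\|_F/\gamma$.*

*Proof.* Take eigenpairs $(a,x)$ of $A$ and $(a_0,x_0)$ of $A_0$. Then $x^T(A-A_0)x_0=(a-a_0)x^Tx_0$. The quantity $x^T\{\Pi(A)-\Pi(A_0)\}x_0$ vanishes unless exactly one of $a,a_0$ exceeds $1/2$. In that case it equals $\pm x^Tx_0$, and $|a-a_0|\ge\gamma$. Square and sum over two eigenbases. $\square$

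Below, $A=(\widehat H+\widehat H^T)/2$ and $A_*=(H_*+H_*^T)/2$. By Lemma 2, $A_*$ vanishes on $\mathcal E^\perp$ and has eigenvalues in $[3/4,5/4]$ on $\mathcal E$.

### S2.2 Proof for Theorem 1

Let $\widetilde Z=\widehat Z-Z_*$. Subtracting (6) from (7) gives
$$
h\widetilde Z+\widehat{\mathcal S}\widetilde Z+\lambda\mathcal T^*G=\big(-[E,K_*]+W_*D^T,\ [E,H_*],\ (I-H_*)D\big)=\mathcal T^*N .
$$
Pair this with $\widetilde Z$. The term containing $\widehat{\mathcal S}$ vanishes, and $\langle G,\mathcal T\widetilde Z\rangle\ge\mathcal R(\widehat Z)-\mathcal R(Z_*)$. Thus
$$
h\|\widetilde Z\|^2+\lambda\{\mathcal R(\widehat Z)-\mathcal R(Z_*)\}\le\langle N,\mathcal T\widetilde Z\rangle .
$$

Let $\xi_j$ and $z_j$ be the norms of the $j$th rows of $\mathcal T\widetilde Z$ and $\mathcal TZ_*$. Then $\|\xi\|^2\le2\|\widetilde Z\|^2$, and the right side above is at most $\lambda\|\xi\|_1/2+\rho\|\xi\|$. Also
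$$
\mathcal R(\widehat Z)-\mathcal R(Z_*)\ge\sum_j(|\xi_j-z_j|-z_j)=\|\xi\|_1-2\sum_j\min(\xi_j,z_j).
$$
Combining these bounds,
$$
\frac h2\|\xi\|^2+\frac\lambda2\|\xi\|_1\le\rho\|\xi\|+2\lambda\sum_j\min(\xi_j,z_j).
$$

Lemma 2(a) gives $\mathcal TZ_*=P\,\mathcal TZ_*$ and $\|\mathcal TZ_*\|_F^2\le2u$, so $z_j\le\sqrt{2u}\,g_j$. Use this together with
$$
\rho\|\xi\|\le\frac h8\|\xi\|^2+\frac{2\rho^2}h,\qquad2\lambda\min(\xi_j,z_j)\le\frac h8\xi_j^2+\min\Big(\frac{8\lambda^2}h,\,2\lambda z_j\Big).
$$
We obtain $h\|\xi\|^2/4+\lambda\|\xi\|_1/2\le8h\Psi$. Since $H$ and $K$ each appear twice in $\mathcal TZ$,
$$
\|\widehat H-H_*\|_F^2+\|\widehat K-K_*\|_F^2\le16\Psi,\qquad\mathcal R(\widetilde Z)\le16h\Psi/\lambda. \tag{S3}
$$
Lemma S1 with $A_0=A_*$ and $\gamma=1/4$ gives $\|\widehat P-P\|_F^2\le256\Psi$. Projections of different ranks are at distance at least one, which proves the last claim. $\square$

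### S2.3 Proof for Theorem 2

Under (2), $\mathcal E$ is spanned by $u$ of $v_1,\dots,v_d$, so $\sum_jg_j\le d\tau$. Therefore
$$
\Psi\le(\lambda\tau/h)^2+d^{3/2}\lambda\tau/h\le C_d\lambda\tau/h. \tag{S4}
$$
Choose $c_d$ so small that $4\sqrt\Psi\le1/8$. Then $\widehat u=u$, and (S3) gives $\|A-A_*\|_F\le1/8$ and $\mathcal R(\widehat Z)\le C_d\tau$. In particular, $\|A\|_{op}\le2$ and $\|Ax\|_1\le C_d\tau\|x\|$ for all $x$.

Fix $v_i\in\mathcal E$ and put
$$
y=QAv_i=Q(A-A_*)v_i,\qquad f=2\sum_{k<i}v_kv_k^Ty-y .
$$
Then $f\in\mathcal E^\perp$ and $\|f\|=\|y\|\le4\sqrt\Psi$. Also $\|f\|_1\le C_d\tau$, because $f+Av_i$ is a combination of $v_1,\dots,v_d$ with bounded coefficients. Since $y\perp v_i$,
$$
\Delta\|y\|^2\le\sum_k|\mu_k-\mu_i|(v_k^Ty)^2=f^T(M-\mu_iI)y=f^T[\widehat M,A]v_i-f^T[E,A]v_i .
$$
The vectors $f$, $v_i$, $Af$ and $Av_i$ have Euclidean norm at most $2$ and $\ell_1$ norm at most $C_d\tau$. Hence $|f^T[E,A]v_i|\le C_d\omega$.

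By the second component of (7), $[\widehat M,A]$ is the skew-symmetric part of $h\widehat K+\lambda(G_3+G_4^T)$. We have $K_*f=K_*^Tf=0$, and $|x^TG_kx'|\le\|x\|_1\|x'\|$ for all $x,x'$. So (S3) and (S4) give
$$
|f^T[\widehat M,A]v_i|\le h\|\widehat K-K_*\|_F\|f\|+C_d\lambda\tau\le16h\Psi+C_d\lambda\tau\le C_d\lambda\tau .
$$
Summing over $v_i\in\mathcal E$ yields $\|QAP\|_F^2\le C_d(\lambda\tau+\omega)/\Delta$.

Finally, $A_0=PAP+QAQ$ satisfies $\|A_0-A_*\|_F\le1/8$. Its eigenvalues are thus at least $5/8$ on $\mathcal E$ and at most $1/8$ on $\mathcal E^\perp$. Lemma S1 gives $\|\widehat P-P\|_F^2\le128\|QAP\|_F^2$. $\square$

### S2.4 Proof for Corollary 1

Let $T=d\tau$, so that $\sum_jg_j\le T$. Since $|P_{jk}|\le g_jg_k$, the matrix $P$ is feasible in the definition of $\widehat F$. Hence
$$
\langle U,I-\widehat F\rangle=\langle U,P-\widehat F\rangle\le\langle U-\widehat U,P-\widehat F\rangle\le2\epsilon T^2 .
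$$
Set $B=U\widehat F$. This matrix depends on the data, which is allowed because Theorems 1 and 2 are deterministic. For $C_d$ large,
$$
\|U-B\|_F^2\le\nu\langle U,(I-\widehat F)^2\rangle\le2\nu\epsilon T^2\le h^2 .
$$
So the expression in (1) for $(M,B)$ is at least $\delta(M,U)-h\ge4h$ on the unit sphere of $\mathcal E$. Clearly $\mathcal E_M(B)\subseteq\mathcal E$. Equality holds, since otherwise $\mathcal E$ would contain an eigenvector orthogonal to $\operatorname{span}(B)$. Thus $h\le\delta(M,B)/4$.

The rows of $EP$ and of $D=(\widehat U-U)\widehat F$ have norm at most $\epsilon T$. By Lemma 2(a), the rows of $N+(0,0,0,0,H_*D)$ have norm at most $\sqrt{3u+1}\,\epsilon T\le\lambda/2$. It follows that
$$
\rho\le\|H_*D\|_F\le\tfrac54\|PD\|_F\le\tfrac54\sum_jg_j\|D_{j\cdot}\|\le\tfrac54\epsilon T^2\le\lambda\tau .
$$
The lower bound on $h$ makes $\lambda\tau/h$ as small as required. Then (S4) holds, and Theorem 1 gives the first conclusion. Theorem 2 gives the second, because $\omega\le\epsilon\tau^2$. $\square$

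## S3 Proofs for Theorem 3 and Corollaries 2 and 3

Let $\Xi$ be the sample second moment matrix of $\zeta$ minus its expectation. Products of sub-Gaussian variables are sub-exponential. Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1) therefore gives, for fixed vectors $x,w$ and $m\ge2$,
$$
(\mathbb E|x^T\Xi w|^m)^{1/m}\le C\sigma^2\|x\|\|w\|\big(\sqrt{m/n}+m/n\big). \tag{S5}
$$

### S3.1 Proof for Theorem 3

By Lemma 2, $\|I-H_*\|_{op}\le1$. Each block of $N_{j\cdot}^T$ is a sum of at most two vectors $\Lambda^T\Xi w$, where $\Lambda$ and $w$ are non-random and
$$
\|w\|\le1,\qquad\|\Lambda\|_F^2\le d+q,\qquad\operatorname{rank}\Lambda\le d+q,\qquad\|\Lambda\|_{op}\le3\kappa .
$$
Take $m=2L$. We bound the $L^m$ norm of $\|\Lambda^T\Xi w\|$ in two ways.

First, apply (S5) to each column of $\Lambda$ and use Minkowski's inequality in $L^{m/2}$. This gives the bound $C\sigma^2\sqrt{(d+q)L/n}$.

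Second, $\|\Lambda^T\Xi w\|\le6\kappa\max_x|x^T\Xi w|$, where $x$ runs over a $1/2$-net of the unit sphere of $\operatorname{span}(\Lambda)$ with at most $5^{d+q}$ points. Applying (S5) with exponent $m+d+q$ gives the bound $C\kappa\sigma^2\sqrt{(d+q+L)/n}$.

Hence $(\mathbb E\|N_{j\cdot}\|^m)^{1/m}\le\lambda/(2e)$ when $C_0$ is large. Markov's inequality and the bound $(t-\lambda/2)_+^2\le(\lambda/2)^{2-m}t^m$ give
$$
\Pr(\rho>0)\le pe^{-2L},\qquad\mathbb E\rho^2\le\lambda^2pe^{-2L}. \tag{S6}
$$
Parts (a) and (c) follow from (S6) and Theorem 1.

For (b), let $\vartheta^2=\sigma^4L/(nh^2)\le1$. Then
$$
h^{-2}\min(\lambda^2,\sqrt u\,\lambda hg_j)\le C(d+q)\min(\vartheta^2,\vartheta g_j)\le C(d+q)\vartheta^{2-a}g_j^a .
$$
Also $\mathbb E\rho^2/h^2\le C(d+q)\vartheta^2\le C(d+q)R\vartheta^{2-a}$, because $R\ge\sum_jg_j^2\ge1$. Apply Theorem 1. $\square$

### S3.2 Proof for Corollary 2

Condition (8) implies $\|B\|_{op}\le C\sigma^2$. For $C'$ large, Lemma 1 with $b=\sqrt{\Delta_U}$ then gives $\delta\ge4h$. Since $\Delta_U\le\|B\|_{op}^2$, we also have $k\log(ep)\le n$ for $k=\min(p,\lceil\tau^2\rceil)$.

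The set $\{x:\|x\|\le1,\ \|x\|_1\le\sqrt k\}$ lies in twice the convex hull of the $k$-sparse unit vectors (Plan and Vershynin, 2013, Lemma 3.1). Using $1/4$-nets on each support, $\omega\le8\max|x^TEy|$ over at most $(9p)^{2k}$ fixed pairs of unit vectors. Apply (S5) with $m=Ck\log(ep)$, Markov's inequality and a union bound. This gives $\omega\le C\sigma^2\tau\sqrt{\log(ep)/n}$ with probability at least $1-1/p$. Combine this with (S6) and Theorem 2. $\square$

### S3.3 Proof for Corollary 3

Split $N$ into its terms in $E$ and its terms in $D=\widehat\beta-\beta$. By the proof of (S6), all rows of the first part have norm at most $\lambda/2$ with probability at least $1-1/p$. The second part has squared Frobenius norm at most $(u+1)\|D\|^2$. On this event $\rho^2\le(u+1)\|D\|^2$, and Theorem 1 applies. $\square$

## S4 Proof for Theorem 4

We use two standard facts.

*Fano's method* (Tsybakov, 2009, Theorem 2.5). Suppose $m\ge3$ laws have pairwise Kullback–Leibler divergences at most $c\log m$, for a small absolute $c$. If their parameters are $r$-separated, the minimax squared error is at least an absolute constant times $r^2$.

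*Sparse packing* (Massart, 2007, Lemma 4.10). For $1\le k\le p_0/4$, there is a set $\mathcal W\subset\{0,k^{-1/2}\}^{p_0}$ of unit vectors with pairwise squared distances at least $1/2$ and $\log|\mathcal W|\ge ck\log(p_0/k)$. Since four disjoint supports are available, we may assume $|\mathcal W|\ge4$. Throughout, $p_0=p-u$.

**Construction for (a)–(c).** Put $t=4\delta_0$. For a unit vector $v\in\mathbb R^{p-u+1}$, let
$$
b=t\begin{pmatrix}\mathbf 1_{u-1}\\ v\end{pmatrix},\qquad\Sigma_0=\operatorname{diag}\big(1+\tfrac1u,\dots,1+\tfrac{u-1}u,1,\dots,1\big).
$$
Let $X=bY_1+\varepsilon$, with $Y\sim N(0,I_q)$ and $\varepsilon\sim N(0,\Sigma_0)$ independent. Then $\|b\|\le1/4$, and the joint covariance is at most $4I$.

A subspace containing $b$ is invariant under $\Sigma_X=\Sigma_0+bb^T$ exactly when it is invariant under $\Sigma_0$. So the envelope is spanned by the first $u-1$ coordinate vectors and $(0,v^T)^T$. Lemma 1 gives $\delta(\Sigma_0,b)\ge t/(1+4tu^{3/2})\ge t/2$. The identity $(\Sigma_0-\mu I)x=(\Sigma_X-\mu I)x-bb^Tx$ then gives
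$$
\delta(\Sigma_X,b)\ge\delta(\Sigma_0,b)/(1+\|b\|)\ge\delta_0 .
$$
On $\mathcal E^\perp$, $\Sigma_X$ is the identity. On $\mathcal E$, its eigenvalues exceed one and are simple, because $b$ is a cyclic vector. Neither these eigenvalues nor the envelope scores depend on $v$. This justifies the last remark of Section 3.3.

**Parts (a) and (b).** Take $v=(\sqrt{1-\gamma^2},\gamma w^T)^T$ with $w\in\mathcal W$ and $\gamma^2\le1/2$. For two distinct choices $w,w'$,
$$
\|P-P'\|_F^2\ge2\gamma^2(1-\gamma^2)\|w-w'\|^2\ge\gamma^2/2 .
$$
The divergence between the two samples is $n\|b-b'\|^2/2\le16n\delta_0^2\gamma^2$. Fano's method gives a lower bound of order
$$
\gamma^2=c\min\{1,\ k\log(p_0/k)/(n\delta_0^2)\}.
$$

For (a), take $k=s-u\ge s/2$, and note that $p_0/k\ge p/s\ge4$.

For (b), take $k=\lfloor(R-u)\theta^{-a}\rfloor$. Then $R\theta^{-a}/4\le k\le\sqrt p$, so $p_0/k\ge4$ and $\log(p_0/k)\ge c\log(ep)$. Since $\gamma^2\le k\theta^2$, we have $\sum_jg_j^a\le u+k\theta^a\le R$. Thus the laws belong to $\Theta_u(a,R)$.

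**Part (c).** Under the null, set $v=0$. The argument above shows that this law lies in $\Theta_{u-1}(s)$. Under the alternative, take $v=(0,w^T)^T$, where $w$ equals $k^{-1/2}$ on a uniformly random set of $k=s-u$ coordinates and is zero elsewhere.

Condition on the responses. Their law is the same under both hypotheses, and $\sum_iY_{i1}^2\le4n$ with probability at least $3/4$. On this event, the chi-squared divergence of the mixture from the null satisfies
$$
1+\chi^2\le\mathbb E\exp(4nt^2w^Tw')\le\exp\Big\{\frac{k^2}{p_0}\big(e^{4nt^2/k}-1\big)\Big\},
$$
where $w'$ is an independent copy of $w$. The last step uses the convex domination of the hypergeometric law by the binomial (Hoeffding, 1963).

By assumption, $4nt^2/k\le128c\log(1+p/s^2)$. Also $k^2/p_0\le s^2/p$. For $128c\le1$, it follows that $\chi^2\le e^{128c}-1$. For small $c$, the conditional total variation distance is therefore at most $1/9$. The two error probabilities of any test then sum to at least $(3/4)(8/9)=2/3$.

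**Part (d).** Let $X=\delta_0\Gamma(Y_1,\dots,Y_u)^T+\varepsilon$, with $Y$ and $\varepsilon$ independent standard normal vectors. The envelope is $\operatorname{span}(\Gamma)$, we have $\|B\|_{op}=\delta=\delta_0$, and the joint covariance is at most $3I$. For $\gamma\le1/4$, take
$$
\Gamma=\begin{pmatrix}(I_u-\gamma^2w^Tw)^{1/2}\\ \gamma w\end{pmatrix},
$$
where $w\in\mathbb R^{p_0\times u}$ has $\|w\|_F\le1$ and at most $k=s-u$ nonzero rows.

There is a $1/3$-separated set of at least four such $w$ with log-cardinality at least $cs\{u+\log(ep/s)\}$. Indeed, take the larger of two sets. The first places the vectors of $\mathcal W$ in the first column. The second, used when $ku\ge8$, is a Varshamov–Gilbert subset of $\{0,(ku)^{-1/2}\}^{k\times u}$, with at least $2^{ku/8}$ points at Hamming distance at least $ku/8$.

The upper block of $\Gamma$ is within $\gamma^2$ of $I_u$ in Frobenius norm. Comparing the lower left blocks of the projections gives $\|P-P'\|_F\ge\gamma/3-2\gamma^3\ge\gamma/5$. The divergence is $n\delta_0^2\|\Gamma-\Gamma'\|_F^2/2\le4n\delta_0^2\gamma^2$. Fano's method, with $\gamma^2$ a small multiple of the claimed bound, completes the proof. $\square$
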